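# On the convergence of the (1+1)-ES under unbounded noise proportional to the step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scale-invariant $(1+1)$-ES without reevaluation on the sphere function, with a noise level proportional to the step-size. Jebalia and Auger proved that this algorithm gets stuck when the noise has a finite negative infimum, and left Gaussian noise open. We remove the lower bound on the noise. Under Gaussian noise of any variance, the algorithm converges almost surely to the optimum. Its distance to the optimum oscillates between the orders $(\ln n)^{-1/2}$ and $(\ln n)^{-1+o(1)}$, and we determine both envelopes. More generally, let the lower tail of the noise have exponential rate $\lambda\in[0,\infty]$. In dimension $d\ge2$ there is a critical rate $\lambda_c$, lying between $(d-3)/2$ and $d$ for every step-size, above which the algorithm converges to the optimum and below which it diverges to infinity. We compute the speeds for exponential and polynomial tails. Finally, without any regularity assumption, we show that a noise taking negative values excludes both linear convergence and linear divergence.

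## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by sampling Gaussian perturbations of a current point and comparing fitness values. Without noise they typically converge linearly, which here means that $\frac1n\ln\|X_n\|$ tends to a strictly negative constant, the optimum being at the origin. Proofs rest on the stability of a normalized Markov chain [4, 3] or on drift analysis [1].

A noisy fitness creates a specific difficulty for elitist selection. A parent that received a lucky evaluation keeps it and becomes hard to replace. Arnold and Beyer [2] analyzed this overvaluation for Gaussian noise, in the limit of infinite dimension. In finite dimension, Jebalia and Auger [7] distinguished two models for the fitness of an offspring $\tilde X_n$ of the parent $X_n$:

$$\|\tilde X_n\|+\|X_n\|\,\xi_n\quad(\text{model }\mathbf{pss}),\qquad\qquad \|\tilde X_n\|+\|\tilde X_n\|\,\xi_n\quad(\text{model }\mathbf{pf}).\tag{1}$$

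The $\xi_n$ are independent copies of a random variable $\xi$, written $\sigma_\epsilon\mathcal B$ in [7]. The step-size is proportional to $\|X_n\|$, so in the model **pss** the noise is proportional to the step-size. This is the scaling used in [2].

The main theorems of [7] assume that $\xi$ is integrable, has a density, and is supported on an interval with a finite lower end $m\le0$. For the model **pss**, Theorem 3 of [7] states that the algorithm almost surely stops at a non-optimal point if $m<0$. If $m=0$, it states that $\frac1n\ln\|X_n\|$ converges in probability, to a limit that is non-zero for almost every step-size. Gaussian noise is mentioned there as not yet covered. The subsequent papers [8, 9] deal with the model **pf**, where the algorithm converges if $m>-1$ and diverges if $m<-1$. We know of no finite-dimensional result for the model **pss**, without reevaluation, when the noise is unbounded from below.

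In this paper we extend Theorem 3 of [7] to such noise. The outcome differs both from the bounded case and from the model **pf**: with Gaussian noise the algorithm neither stops nor diverges, but tends to the optimum at a logarithmic speed. This is one side of a phase transition governed by the lower tail of the noise.

We start from the normalized chain of [7]. That chain can now be transient, so its law of large numbers is not available. We therefore observe it at successful iterations only, and treat the waiting times separately. The resulting process is close to the random affine recursions of Kesten [10] and Goldie [6], and its logarithm is, for exponential and polynomial tails, an asymptotically homogeneous chain in the sense of [11]. The exponent $\kappa$ of Theorem 4 is the Cramér exponent of that theory. We prove the estimates we need directly, by drift arguments in the style of [12].

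Section 2 defines the algorithm, Section 2.1 introduces the critical tail rate, and Section 2.2 states the results. They are proved in Section 3 and discussed in Section 4.

## 2 Convergence of the (1+1)-ES and Markov chains

Fix $d\ge1$, $\sigma>0$ and $X_0\in\mathbb R^d\setminus\{0\}$. Let $(\mathcal N_n)_{n\ge0}$ be standard Gaussian vectors and $(\xi_n)_{n\ge-1}$ copies of $\xi$, all independent. The stored fitness of the parent is $F_n$, with $F_0=\|X_0\|(1+\xi_{-1})$. At iteration $n$,

$$\tilde X_n=X_n+\sigma\|X_n\|\mathcal N_n,\qquad \tilde F_n=\|\tilde X_n\|+\|X_n\|\xi_n .$$

If $\tilde F_n\le F_n$, the iteration is a *success*: we set $\delta_n=1$ and $(X_{n+1},F_{n+1})=(\tilde X_n,\tilde F_n)$. Otherwise $\delta_n=0$ and $(X_{n+1},F_{n+1})=(X_n,F_n)$. Put

$$R_n=\frac{\|\tilde X_n\|}{\|X_n\|},\qquad S_n=-\xi_n-R_n,\qquad Y_n=-\frac{F_n}{\|X_n\|}.$$

By isotropy, $(R_n,\xi_n)$ is independent of the past and distributed as $(R,\xi)$, where $R=\|e_1+\sigma\mathcal N\|$ is independent of $\xi$. We write $S=-\xi-R$. The definitions give

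$$\delta_n=\mathbb 1_{\{S_n\ge Y_n\}},\qquad Y_{n+1}=\delta_n\frac{S_n}{R_n}+(1-\delta_n)Y_n,\qquad \ln\frac{\|X_n\|}{\|X_0\|}=\sum_{i<n}\delta_i\ln R_i.\tag{2}$$

Thus $(Y_n)$ is a Markov chain. It equals $-1-Z_n$, where $Z_n$ is the chain of [7, Proposition 1].

### 2.1 The critical tail rate

Let $\nu$ be the law of $R$. In polar coordinates, its density is

$$g(r)=\mathrm{const}\cdot r^{d-1}e^{-(r-1)^2/2\sigma^2}J(r),\qquad J(r)=E\big[e^{-r(1-\omega_1)/\sigma^2}\big],\tag{3}$$

where $\omega$ is uniform on the unit sphere. Hence $\hat g(r)=g(r)/r^{d-1}$ extends to a positive, continuous and bounded function on $[0,\infty)$, and $E[R^s]<\infty$ exactly when $s>-d$. For $0\le\lambda<\infty$ define

$$\nu^\lambda(dr)=\frac{e^{-\lambda r}\,\nu(dr)}{E[e^{-\lambda R}]},\qquad \mu(\lambda)=\int\ln r\;\nu^\lambda(dr),$$

and set $\mu(\infty)=-\infty$.

We will use *monotone reweighting*, a form of Chebyshev's association inequality. Multiplying a law on $\mathbb R$ by a nonincreasing weight and renormalizing makes it stochastically smaller. A nondecreasing weight makes it stochastically larger.

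**Proposition 1.** *The function $\mu$ is continuous and strictly decreasing on $[0,\infty)$, and $\mu(d)<0$. If $d\ge2$, it has a unique zero $\lambda_c=\lambda_c(d,\sigma)$, and for every $\sigma>0$*

$$\max\Big(0,\frac{d-3}{2}\Big)<\lambda_c<d .$$

*Proof.* The derivative of $\mu$ is minus the covariance of $r$ and $\ln r$ under $\nu^\lambda$, so it is negative.

Let $W$ have a density $w(r)$ proportional to $r^{\ell-1}e^{-\lambda r-(r-1)^2/2\sigma^2}$ on $(0,\infty)$. First take $\ell=\lambda=d$. The identity $\int(rw)'\,dr=0$ reads

$$E[W^2]-E[W]=\sigma^2d\,(1-E[W]).$$

If $E[W]\ge1$, the left side is positive and the right side is not. So $E[W]<1$, and $E[\ln W]<0$ by Jensen's inequality. The law $\nu^d$ is that of $W$ reweighted by the nonincreasing function $J$. Hence $\mu(d)<0$.

Let $d\ge2$. Then $R$ is at least the norm of the first two coordinates of $e_1+\sigma\mathcal N$. In the plane, the mean of $\ln\|\cdot\|$ over the circle with center $e_1$ and radius $t$ is $\ln\max(1,t)$. Hence $\mu(0)>0$.

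Finally let $d\ge4$, $\ell=(d+1)/2$ and $\lambda=(d-3)/2$. Since $\ell>2$, we have $\int(w/r)'\,dr=0$, that is,

$$1-E[W^{-1}]=\sigma^2\lambda\,\big(E[W^{-2}]-E[W^{-1}]\big).$$

As before, this forces $E[W^{-1}]<1$, so $E[\ln W]>0$. The law $\nu^\lambda$ is that of $W$ reweighted by $r^{(d-1)/2}J(r)$. The density of $1-\omega_1$ is proportional to $(t(2-t))^{(d-3)/2}$ on $(0,2)$, so the substitution $s=rt$ gives

$$r^{(d-1)/2}J(r)=\mathrm{const}\int_0^{2r}e^{-s/\sigma^2}\big(s(2-s/r)\big)^{(d-3)/2}ds .$$

This is nondecreasing in $r$. Hence $\mu((d-3)/2)>0$. □

### 2.2 Main results

Let $m=\operatorname{ess\,inf}\xi\in[-\infty,\infty)$ and $G(t)=P(\xi\le-t)$.

**Arbitrary noise.** The first theorem needs no density and no moment. Its only hypothesis holds for every centered or symmetric noise, and for every noise considered in [7].

**Assumption 1.** $m<1$.

**Theorem 1.** *Under Assumption 1, the following holds almost surely.*

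1. *If $m\ge0$, then $\frac1n\ln\|X_n\|$ converges to a finite deterministic constant $c_*\le E[\ln\min(1,R+\xi)]<0$.*
2. *If $-\infty\le m<0$, then $\big|\ln\|X_n\|\big|=o(n^{1-q+\varepsilon})$ for every $\varepsilon>0$, where $q=P(R\le1)>0$.*
3. *The number of successes is finite if $-\infty<m<0$, and infinite if $m=-\infty$.*

*In particular, linear convergence holds if and only if $\xi\ge0$ almost surely, and linear divergence never occurs.*

*Proof.* See Section 3.2. □

For finite $m$, this sharpens Theorem 3 of [7]. The remaining results concern the case $m=-\infty$.

**Unbounded noise.** We ask the lower tail to have a rate.

**Assumption 2.** *$m=-\infty$, and there is $\lambda\in[0,\infty]$ such that $G(t+s)/G(t)\to e^{-\lambda s}$ as $t\to\infty$, for every $s>0$.*

Gaussian noise has $\lambda=\infty$. Laplace and logistic noise have $0<\lambda<\infty$. Student and Cauchy noise have $\lambda=0$.

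**Theorem 2.** *Under Assumption 2:*

1. *If $\mu(\lambda)<0$, then $X_n\to0$ almost surely.*
2. *If $\mu(\lambda)>0$, then $\|X_n\|\to\infty$ almost surely.*
3. *If $\mu(\lambda)=0$ and $G$ is log-concave, then $\limsup\|X_n\|=\infty$ almost surely.*

*For $d\ge2$, the three signs correspond to $\lambda>\lambda_c$, $\lambda<\lambda_c$ and $\lambda=\lambda_c$.*

*Proof.* See Section 3.3. □

If $m=-\infty$ and $G$ is log-concave, Assumption 2 is automatic, with $\lambda$ the limiting slope of $-\ln G$. For these laws, $\mu(\lambda)<0$ is therefore necessary and sufficient for convergence to the optimum.

As an example, take the Laplace density $e^{-|t|/\sigma_\epsilon}/(2\sigma_\epsilon)$. By Proposition 1, the algorithm converges for every $\sigma$ if $\sigma_\epsilon\le1/d$. It diverges for every $\sigma$ if $d\ge4$ and $\sigma_\epsilon\ge2/(d-3)$.

Proposition 2 in Section 3.3 shows that Assumption 2 cannot be replaced by an upper bound on the tail.

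**Gaussian and other light tails.** Here the trajectory can be described precisely.

**Theorem 3.** *Suppose that, for large $t$, the function $G$ is positive and continuously differentiable, and that $h(t)=-G'(t)/G(t)\sim b\beta t^{\beta-1}$ with $b>0$ and $\beta>1$. Then almost surely $X_n\to0$, the stored fitness $F_n$ converges to some $F_\infty\in(-\infty,0)$, and*

$$\limsup_{n\to\infty}\,(\ln n)^{1/\beta}\,\|X_n\|=b^{1/\beta}\,|F_\infty|,\tag{4}$$

$$\liminf_{n\to\infty}\,(\ln n)(\ln\ln\ln n)^{s}\,\|X_n\|=\begin{cases}0&\text{if }0<s\le1/d,\\ \infty&\text{if }s>1/d.\end{cases}\tag{5}$$

*The number of successes before time $n$ is almost surely $\ln\ln\ln n/\ln\beta+O(1)$.*

*Gaussian noise with variance $\sigma_\epsilon^2>0$ satisfies the hypothesis with $\beta=2$ and $b=1/(2\sigma_\epsilon^2)$.*

*Proof.* See Section 3.4. □

**Exponential and polynomial tails.** Consider the following two cases.

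- **(E)** Assumption 2 holds with $0<\lambda<\infty$. We then set $\alpha=\infty$.
- **(P)** $m=-\infty$ and $G(ut)/G(t)\to u^{-\alpha}$ for all $u>0$, with $0<\alpha<\infty$. Assumption 2 then holds with $\lambda=0$.

Write $\mu=\mu(\lambda)$ and

$$\psi(\theta)=\frac1{1-\theta/\alpha}\int r^{-\theta}\,\nu^\lambda(dr),\qquad\theta<\min(\alpha,d).$$

This function is strictly log-convex and tends to infinity at $\min(\alpha,d)$. Moreover $\psi(0)=1$ and $\psi'(0)=1/\alpha-\mu$. If $\mu>1/\alpha$, there is therefore a unique $\kappa\in(0,\min(\alpha,d))$ with $\psi(\kappa)=1$.

**Theorem 4.** *The following holds almost surely.*

1. *In case (E) with $\mu<0$: $\ \|X_n\|=(\ln n)^{-1+o(1)}$.*
2. *In case (E) with $\mu>0$: $\ \ln\|X_n\|=(\ln n)^{\kappa+o(1)}$.*
3. *In case (P) with $\alpha\mu<1$: $\ \|X_n\|=n^{\mu/(1-\alpha\mu)+o(1)}$.*
4. *In case (P) with $\alpha\mu>1$: $\ \ln\|X_n\|=n^{\kappa/\alpha+o(1)}$.*

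*Proof.* See Section 3.5. □

## 3 Stability and transience

### 3.1 Basics about the chain of successes

The letters $c,C$ denote positive constants that may change from line to line. Constants implied by $O(\cdot)$ in almost sure statements may be random. We use three standard facts [5], for a filtration $(\mathcal G_k)$.

- A nonnegative supermartingale $(V_k)$ is almost surely bounded, and $P(\sup_kV_k\ge t)\le E[V_0]/t$.
- *Conditional Borel–Cantelli lemma.* If $B_k\in\mathcal G_k$, then, up to a null set, infinitely many $B_k$ occur exactly when $\sum_kP(B_k\mid\mathcal G_{k-1})=\infty$.
- *Martingale law of large numbers (LLN).* If $(D_k)$ is adapted and $\sup_kE[D_k^2]<\infty$, then $\sum_{j\le k}(D_j-E[D_j\mid\mathcal G_{j-1}])=o(k)$ almost surely.

In the rest of this subsection, $m<0$. By Eq. 2, $S_n>0$ implies $Y_{n+1}>0$, whether or not the offspring is accepted. Also $Y_n>0$ implies $Y_{n+1}>0$. Since $P(S>0)>0$, the time

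$$T_0=\min\{n:Y_n>0\}$$

is almost surely finite, and $F_n<0$ from then on. We condition throughout on the history up to $T_0$.

The success probability in state $y$ is

$$p(y)=P(S\ge y)=E[G(y+R)].$$

It is nonincreasing, and it is positive exactly when $y<-m$. For $k\ge1$, let $T_k-1$ be the $k$-th successful iteration from $T_0$ on, when it exists. Set

$$y_k=Y_{T_k},\quad x_k=\|X_{T_k}\|,\quad f_k=|F_{T_k}|=x_ky_k,\quad \rho_k=R_{T_k-1},\quad a_k=\frac{S_{T_k-1}}{y_{k-1}}\ge1 .$$

Then $\|X_n\|=x_k$ for $T_k\le n<T_{k+1}$, and

$$x_k=\rho_kx_{k-1},\qquad f_k=a_kf_{k-1},\qquad y_k=\frac{a_k}{\rho_k}\,y_{k-1}.\tag{6}$$

Write $P_y$ and $E_y$ for the chain started at $y_0=y$, and abbreviate $(a_1,\rho_1)$ to $(a,\rho)$. Under $P_y$, the pair $(ay,\rho)$ has the law of $(S,R)$ given $S\ge y$:

$$P_y(a\ge u,\ \rho\in dr)=\frac{G(uy+r)}{p(y)}\,\nu(dr),\qquad u\ge1.\tag{7}$$

Taking $u=1$ gives the law $\nu_y$ of $\rho$. By monotone reweighting, $\nu_y$ is stochastically smaller than $\nu$.

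**Lemma 1.** *For each $L>0$ there is $c_L>0$ such that $P_y(y_1\ge L)\ge c_L$ for all $0<y<-m$.*

*Proof.* Fix $0<s_0<-m$. If $y\ge s_0$, then $P_y(y_1\ge L)\ge P_y(\rho\le s_0/L)\ge P(R\le s_0/L)$. If $y<s_0$, then

$$P_y(y_1\ge L)\ge P(S\ge s_0,\ R\le s_0/L)\ge p(s_0)P(R\le s_0/L).\qquad\square$$

For the next three lemmas let $m=-\infty$. Then $p>0$ everywhere, so all the $T_k$ are finite. Put $H=-\ln p$ and $M_k=\max_{j<k}y_j$.

**Lemma 2 (waiting times).** *For $k\ge1$ and $\varepsilon>0$, with probability at least $1-2\varepsilon$,*

$$\frac{\varepsilon}{p(M_k)}\le T_k-T_0\le\frac1\varepsilon\sum_{j<k}\frac1{p(y_j)}.\tag{8}$$

*Consequently $\ln T_k=H(M_k)+O(\ln k)$ almost surely.*

*Proof.* In a sequence of independent trials, the time of the first success is independent of its outcome. Given $(y_j)_{j\ge0}$, the variables $T_{j+1}-T_j$ are therefore geometric with parameters $p(y_j)$. A geometric variable with parameter $p$ is at most $t$ with probability at most $pt$, which gives the lower bound. Markov's inequality gives the upper bound. For the last claim, take $\varepsilon=k^{-2}$, bound the sum by $k/p(M_k)$, and apply the Borel–Cantelli lemma. □

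**Lemma 3 (escape).** *If $\limsup_{y\to\infty}E_y[(y/y_1)^\theta]<1$ for some $\theta>0$, then $\liminf_k\frac1k\ln y_k>0$ almost surely.*

*Proof.* Choose $\gamma\in(0,1)$ and $L$ with $E_y[y_1^{-\theta}]\le\gamma y^{-\theta}$ for $y\ge L$. The process $y_k^{-\theta}$, stopped when the chain enters $(0,L)$, is a supermartingale. Starting above $KL$, with $K>1$, the chain therefore enters $(0,L)$ with probability at most $K^{-\theta}$. By Lemma 1 it reaches $[KL,\infty)$ almost surely. Letting $K\to\infty$ shows that almost surely $y_k\ge L$ for all large $k$.

Now fix $j$ and condition on the first $j$ steps. The process $(\gamma^{-k}y_k^{-\theta})_{k\ge j}$, stopped at the first $k\ge j$ with $y_k<L$, is a nonnegative supermartingale, hence bounded. Almost surely there is a $j$ for which it is never stopped. Thus $y_k^{-\theta}=O(\gamma^k)$. □

**Lemma 4 (accepted steps for large $y$).** *Suppose that Assumption 2 holds, and let $y\to\infty$.*

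1. *If $\lambda=\infty$, then $E_y[\rho]\to0$.*
2. *If $\lambda<\infty$, then $p(y)/G(y)\to E[e^{-\lambda R}]$, and $E_y[\phi(\rho)]\to\int\phi\,d\nu^\lambda$ for every $\nu$-integrable $\phi$. Moreover $\nu_y\le C\nu$ for all $y>0$.*

*Proof.* If $\lambda=\infty$, then for each $\varepsilon>0$,

$$P_y(\rho>2\varepsilon)\le\frac{G(y+2\varepsilon)}{G(y+\varepsilon)P(R\le\varepsilon)}\to0.$$

Stochastic domination by $\nu$ gives uniform integrability, and item 1 follows.

If $\lambda<\infty$, dominated convergence gives the limit of $p(y)/G(y)=E[G(y+R)/G(y)]$. The density $d\nu_y/d\nu=G(y+r)/p(y)$ is at most $G(y)/p(y)$, which is therefore bounded over $y>0$. This density converges pointwise to $d\nu^\lambda/d\nu$, and dominated convergence applies again. □

### 3.2 Arbitrary noise: linear convergence only for nonnegative noise

We prove Theorem 1.

*Item 1.* As $\xi\ge0$, we have $F_n\ge\|X_n\|$, that is, $Y_n\le-1$. Call $n$ a renewal if $S_n\ge-1$. This event has positive probability, because $m<1$ and $R$ takes arbitrarily small values. At a renewal, $Y_{n+1}=S_n/R_n$ whatever the value of $Y_n$.

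Extend $(R_n,\xi_n)_{n\ge0}$ to an i.i.d. sequence indexed by $\mathbb Z$. Define $\bar Y_n$ by running Eq. 2 from the last renewal before $n$. The sequence $(\bar Y_n,R_n,\xi_n)$ is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Moreover $Y_n=\bar Y_n$ after the first nonnegative renewal. Since $E|\ln R|<\infty$, Birkhoff's theorem and Eq. 2 give

$$\tfrac1n\ln\|X_n\|\to c_*=E\big[\mathbb 1_{\{S_0\ge\bar Y_0\}}\ln R_0\big]\quad\text{almost surely.}$$

To bound $c_*$, note that

$$F_{n+1}=\min\big(F_n,\|X_n\|(R_n+\xi_n)\big)\le F_n\min(1,R_n+\xi_n).$$

Together with $\|X_n\|\le F_n$, the LLN for independent variables gives $c_*\le E[\ln\min(1,R+\xi)]<0$.

*Item 2.* Shift time so that $T_0=0$. If $R_i\le1$, then $Y_{i+1}\ge S_i$. Indeed, either the offspring is rejected and $Y_{i+1}=Y_i>S_i$, or it is accepted and $Y_{i+1}=S_i/R_i\ge S_i>0$. It follows that, for $i<n$,

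$$R_i\le1\ \text{ and }\ S_i>\max(S_{i+1},\dots,S_n)\quad\Longrightarrow\quad\delta_{i+1}=\dots=\delta_n=0.\tag{9}$$

Let $I_i=\mathbb 1_{\{R_i\le1\}}$, and let $\Phi_1$ and $\Phi_0$ be the distribution functions of $S$ given $R\le1$ and given $R>1$. They are continuous, and $\Phi_1\le\Phi_0$ because $\xi$ is independent of $R$. The variables $U_i=\Phi_{I_i}(S_i)$ are i.i.d. uniform and independent of $(I_i)$. If $I_i=1$ and $U_i>U_l$, then $\Phi_1(S_i)>\Phi_1(S_l)$, so $S_i>S_l$.

By Rényi's theorem on records [13], the events $\{U_i>\max(U_{i+1},\dots,U_n)\}$, $0\le i<n$, are independent and have probabilities $1/(n-i+1)$. Hence Eq. 9 gives

$$P(\delta_n=1)\le\prod_{j=2}^{n+1}\Big(1-\frac qj\Big)\le Cn^{-q}.$$

All moments of $\ln R$ are finite, so Hölder's inequality yields $E[\delta_n|\ln R_n|]\le C_\varepsilon n^{-q+\varepsilon/2}$. The series $\sum_{n\ge1}n^{-(1-q+\varepsilon)}\delta_n|\ln R_n|$ thus converges almost surely. Kronecker's lemma and Eq. 2 prove the claim.

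*Item 3.* If $m=-\infty$, then $p>0$ everywhere and successes never cease. If $-\infty<m<0$, apply Lemma 1 with $L=-m$. Each success after $T_0$ leads, with conditional probability at least $c_L$, to a state where $p=0$. □

### 3.3 Unbounded noise: convergence or divergence

We prove Theorem 2. For finite $\lambda$, note that $\theta\mapsto\int r^\theta d\nu^\lambda$ has value $1$ and derivative $\mu(\lambda)$ at $\theta=0$.

*Item 1.* By Lemma 4 there is $\theta>0$ with $\lim_{y\to\infty}E_y[\rho^\theta]<1$. Since $y/y_1\le\rho$, Lemma 3 gives $y_k\to\infty$. The nonnegative martingale

$$x_k^\theta\Big/\prod_{j<k}E_{y_j}[\rho^\theta]$$

is almost surely bounded, and its denominator tends to $0$. Hence $x_k\to0$.

*Item 2.* Here $\lambda<\infty$. By Lemma 4 there are $\theta\in(0,d)$, $\gamma\in(0,1)$, $L$ and $C_1$ such that $E_y[\rho^{-\theta}]\le\gamma$ for $y\ge L$, and $E_y[\rho^{-\theta}]\le C_1$ for all $y>0$. For $y<L$,

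$$P_y(a\ge2)=p(2y)/p(y)\ge p(2L),\tag{10}$$

so $E_y[a^{-\theta}]\le1-c_1$ with $c_1=(1-2^{-\theta})p(2L)$. Thus $x_k$ tends to grow when $y_k$ is large, and $f_k$ tends to grow otherwise. To combine the two effects, set

$$V_k=x_k^{-\theta}+Kf_k^{-\theta},\qquad K=C_1L^\theta/c_1.$$

Let $\mathcal G_k$ be the history up to $T_k$. If $y_k\ge L$, then $f_{k+1}\ge f_k$ gives

$$E[V_{k+1}\mid\mathcal G_k]\le V_k-(1-\gamma)x_k^{-\theta}.$$

If $y_k<L$, then $x_k^{-\theta}\le L^\theta f_k^{-\theta}$, and so

$$E[V_{k+1}\mid\mathcal G_k]\le C_1L^\theta f_k^{-\theta}+K(1-c_1)f_k^{-\theta}=V_k-x_k^{-\theta}.$$

Summing over $k$ gives $(1-\gamma)\sum_kE[x_k^{-\theta}]\le V_0$. Hence $x_k\to\infty$ almost surely.

*Item 3.* The slope of the convex function $-\ln G$ is at most $\lambda$, so $r\mapsto e^{\lambda r}G(y+r)$ is nondecreasing. By monotone reweighting, the distribution functions $\Psi_y$ of $\nu_y$ and $\Psi$ of $\nu^\lambda$ satisfy $\Psi_y\le\Psi$. The variables $\tilde\rho_k=\Psi^{-1}(\Psi_{y_{k-1}}(\rho_k))$ are i.i.d. with law $\nu^\lambda$, and $\tilde\rho_k\le\rho_k$. Therefore $\ln(x_k/x_0)$ dominates a centered random walk with finite positive variance. The upper limit of such a walk is $+\infty$. □

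We now show that a light tail alone does not ensure convergence. In the next statement, the probabilities may decrease arbitrarily fast.

**Proposition 2.** *Let $d\ge2$. Suppose that the negative values of $\xi$ are exactly the numbers $-2^j$, $j\ge1$, each taken with positive probability. Then $\limsup\|X_n\|=\infty$ almost surely.*

*Proof.* By Eq. 3, conditionally on $R\le s$:

- the density of $\ln R$ is bounded uniformly in $s>0$;
- its second moment is at most $C(1+\ln^2\min(s,1))$;
- its mean tends to $\mu(0)>0$ as $s\to\infty$.

Let $D(y)=\min\{2^j-y:\ j\ge1,\ 2^j>y\}$. Under $P_y$, given that the accepted noise is $-2^j$, the variable $\rho$ has the law of $R$ given $R\le2^j-y$, and $1+y_1=2^j/\rho$. Consequently $\ln(1+y_1)$ has a density bounded uniformly in $y$. Also $E_y[\ln^2\rho]\le C(1+\ln^2\min(D(y),1))$, and $E_y[\ln\rho]\to\mu(0)$ as $D(y)\to\infty$.

For each $t>0$, the set $\{\ln(1+z):z>0,\ D(z)\le t\}$ has finite Lebesgue measure, and this measure is at most $Ct$ if $t\le1$. Hence $P_y(D(y_1)\le t)\le Ct$ for $t\le1$. Moreover, as $y\to\infty$, we have $y_1\ge y/\rho\to\infty$ in probability, and therefore $D(y_1)\to\infty$ in probability. By the Markov property and uniform integrability,

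$$\sup_{y>0}E_y[\ln^2\rho_2]<\infty,\qquad\lim_{y\to\infty}E_y[\ln\rho_2]=\mu(0).$$

Apply the martingale LLN to $\ln\rho_k$ along even and odd indices separately. It gives $\frac1k\ln x_k\to\mu(0)>0$ on the event $\{y_k\to\infty\}$.

Outside this event, the chain visits $(0,L)$ infinitely often for some integer $L$. Then $f_k\to\infty$ by Eq. 10 and the conditional Borel–Cantelli lemma, and $x_k\ge f_k/L$ at each visit. □

### 3.4 Gaussian noise: logarithmic convergence

We prove Theorem 3. For Gaussian noise, the hypothesis is the Mills ratio estimate $h(t)\sim t/\sigma_\epsilon^2$.

*Step 1: the stored fitness converges.* For large $y$, we have $h\ge h(y)/2$ on $[y,\infty)$ and $h\le2h(y)$ on $[y,y+1]$. In particular,

$$G(t+s)\le G(t)\,e^{-sh(y)/2}\qquad(t\ge y,\ s\ge0).\tag{11}$$

So Assumption 2 holds with $\lambda=\infty$, and $X_n\to0$ by Theorem 2. By Lemmas 3 and 4, $y_k$ grows at least geometrically. By Eq. 11, for large $y$,

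$$P_y(a\ge1+1/y)=p(y+1)/p(y)\le e^{-h(y)/2}.$$

The conditional Borel–Cantelli lemma gives $a_k<1+1/y_{k-1}$ for all large $k$. Thus $\prod_ka_k<\infty$, and $f_k$ increases to a finite limit $|F_\infty|>0$.

*Step 2: the size of an accepted step.* By Eq. 7, under $P_y$ the variable $h(y)\rho$ has density

$$\frac{G(y)}{p(y)h(y)^d}\,\phi_y(u),\qquad\text{where}\quad\phi_y(u)=u^{d-1}\,\hat g\Big(\frac u{h(y)}\Big)\,\frac{G(y+u/h(y))}{G(y)}.$$

For large $y$, the bounds on $h$ give $\phi_y(u)\le Cu^{d-1}e^{-u/2}$ for all $u>0$, and $\phi_y(u)\ge cu^{d-1}$ for $u\le1$. So $\int\phi_y$ stays between two positive constants. It follows that

$$H(y)=-\ln G(y)+d\ln h(y)+O(1)\sim by^\beta,\tag{12}$$

and that, for large $y$,

$$cu^d\le P_y\big(h(y)\rho\le u\big)\le Cu^d\quad(0<u\le1),\qquad E_y[h(y)\rho]\le C.\tag{13}$$

Put $u_k=h(y_{k-1})\rho_k$. By Eq. 13 and the conditional Borel–Cantelli lemma, $k^{-2/d}\le u_k\le k^2$ for all large $k$. In the same way, for $s,t>0$, the event $\{u_k\le tk^{-s}\}$ occurs infinitely often exactly when $sd\le1$. Thus, almost surely,

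$$\liminf_kk^su_k=0\quad\text{if }0<s\le1/d,\qquad k^su_k\to\infty\quad\text{if }s>1/d.\tag{14}$$

*Step 3: growth of the chain and of the success times.* By Eq. 6 and $a_k\to1$,

$$y_k=\frac{a_k\,y_{k-1}\,h(y_{k-1})}{u_k}\sim\frac{b\beta\,y_{k-1}^\beta}{u_k}.\tag{15}$$

Hence $\ln y_k=\beta\ln y_{k-1}+O(\ln k)$. So $\beta^{-k}\ln y_k$ has a finite limit $\Lambda$, and

$$|\ln y_k-\Lambda\beta^k|\le\sum_{j>k}\beta^{k-j}\,O(\ln j)=O(\ln k).$$

Since $\ln y_k$ grows at least linearly, $\Lambda>0$. In particular $M_k=y_{k-1}$ for large $k$. Lemma 2 and Eq. 12 now give

$$\ln T_k\sim b\,y_{k-1}^\beta,\qquad\ln\ln\ln T_k=k\ln\beta+O(1).\tag{16}$$

The second relation yields the number of successes.

*Step 4: the envelopes.* On the interval $T_k\le n<T_{k+1}$, the distance $\|X_n\|$ equals $f_k/y_k$. The expression in Eq. 4 is largest at the right end of this interval. By Eq. 16, its value there is equivalent to $b^{1/\beta}f_k$, which tends to $b^{1/\beta}|F_\infty|$.

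The expression in Eq. 5 is smallest at the left end. By Eqs. 15 and 16, its value there is equivalent to

$$\beta^{-1}|F_\infty|(\ln\beta)^s\,k^su_k.$$

Eq. 14 completes the proof. □

### 3.5 Exponential and polynomial tails: convergence and divergence rates

Assume (E) or (P), and put $\Delta=1/\alpha-\mu=\psi'(0)$. Let $\bar R$ have law $\nu^\lambda$. Let $A$ be independent of $\bar R$, with $A=1$ in case (E), and $P(A\ge u)=u^{-\alpha}$ for $u\ge1$ in case (P). Then $\psi(\theta)=E[(A/\bar R)^\theta]$. By Lemma 4, $H=-\ln G+O(1)$ at infinity, so

$$H(y)\sim\lambda y\ \text{ in case (E)},\qquad H(y)\sim\alpha\ln y\ \text{ in case (P)}.\tag{17}$$

**Lemma 5.** *As $y\to\infty$, the law of $y_1/y$ under $P_y$ converges to that of $A/\bar R$, and $E_y[(y_1/y)^\theta]\to\psi(\theta)$ for every $\theta<\min(\alpha,d)$. Moreover $E_y[\ln(y_1/y)]\to\Delta$, and $E_y[\ln^2(y_1/y)]$ is bounded for large $y$.*

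*Proof.* For $u\ge1$ and $r>0$, we have $G(uy+r)/G(y)\to P(A\ge u)e^{-\lambda r}$. By Eq. 7, Lemma 4 and dominated convergence, $(a,\rho)$ converges in law to $(A,\bar R)$. Recall that $y_1/y=a/\rho$.

Fix $0<\alpha'<\alpha$. For large $t$, $G(2t)\le2^{-\alpha'}G(t)$. Iterating this bound and using Eq. 7 gives, for large $y$,

$$P_y(a\ge u,\ \rho\in dr)\le Cu^{-\alpha'}\nu(dr),\qquad u\ge1.$$

So $E_y[(a/\rho)^\theta]$ is bounded for large $y$ if $0\le\theta<\min(\alpha',d)$. For $\theta<0$ it is at most $E[R^{-\theta}]$. These bounds cover an open interval of exponents containing $0$, and so give the uniform integrability needed for all the claims. □

*Proof of Theorem 4, items 1 and 3.* Here $\Delta>0$, so $\psi(-\theta)<1$ for small $\theta>0$. Lemmas 3 and 5 give $y_k\to\infty$. Apply the martingale LLN to $\ln\rho_k$, and to $\mathbb 1_{\{y_{k-1}\ge L\}}\ln(y_k/y_{k-1})$ with $L$ large. With Lemmas 4 and 5, we obtain

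$$\tfrac1k\ln x_k\to\mu,\qquad\tfrac1k\ln y_k\to\Delta,\qquad\tfrac1k\ln M_k\to\Delta .$$

By Lemma 2 and Eq. 17, $\ln\ln T_k\sim-\mu k$ in case (E), and $\ln T_k\sim(1-\alpha\mu)k$ in case (P). Both items follow, since $\|X_n\|=x_k$ for $T_k\le n<T_{k+1}$. □

When $\Delta<0$, the elapsed time is determined by rare large values of the chain.

**Proposition 3.** *If $\Delta<0$, then almost surely:*

1. *$\sum_{j<k}(1+y_j)^\theta=o(k^{1+\varepsilon})$ for all $0<\theta<\kappa$ and $\varepsilon>0$;*
2. *$M_k=k^{1/\kappa+o(1)}$;*
3. *$0<\liminf\frac1k\ln x_k\le\limsup\frac1k\ln x_k<\infty$.*

*Proof.* 1. Since $\psi(\theta)<1$, Lemma 5 gives $\gamma<1$ and $L$ with $E_y[y_1^\theta]\le\gamma y^\theta$ for $y\ge L$. For $y<L$,

$$E_y[y_1^\theta]\le E[\max(-\xi,0)^\theta]\,E[R^{-\theta}]\,/\,p(L),$$

which is finite because $\theta<\min(\alpha,d)$. Hence $\sup_kE[y_k^\theta]<\infty$. The series $\sum_{k\ge1}k^{-1-\varepsilon}(1+y_k)^\theta$ therefore converges almost surely, and Kronecker's lemma applies.

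2. Item 1 gives the upper bound. For the lower bound, fix $\kappa<\theta<\min(\alpha,d)$, so that $\psi(\theta)>1$. Choose $K\ge2$ with $E[\min(A/\bar R,K)^\theta]>1$. By Lemma 5 there are $\gamma>1$ and $L$ such that $E_y[\min(y_1/y,K)^\theta]\ge\gamma$ for $y\ge L$. For $z\ge L$, let

$$V(y)=\min\big(\max(y,L),Kz\big)^\theta .$$

If $L\le y<z$, then $V(y_1)\ge\min(y_1,Ky)^\theta$, and so $E_y[V(y_1)]\ge V(y)+(\gamma-1)L^\theta$. If $y<L$, Lemma 1 gives $E_y[V(y_1)]\ge V(y)+c_{2L}(2^\theta-1)L^\theta$.

The drift of $V$ on $(0,z)$ is thus at least some $c>0$ that does not depend on $z$. By optional stopping, the hitting time $\zeta_z$ of $[z,\infty)$ by $(y_k)$ satisfies $E[\zeta_z]\le(Kz)^\theta/c$. By Markov's inequality and the Borel–Cantelli lemma, $\zeta_z<z^{\theta+\varepsilon}$ for all large $z$ of the form $2^i$. Hence $\liminf\ln M_k/\ln k\ge1/(\theta+\varepsilon)$. Now let $\theta\downarrow\kappa$ and $\varepsilon\downarrow0$.

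3. Here $\mu>0$. Choose $L$ with $E_y[\ln\rho]\ge\mu/2$ for $y\ge L$, and let $N_k$ be the number of $j<k$ with $y_j<L$. Lemma 4 and the martingale LLN give $\ln x_k=O(k)$ and

$$\ln x_k\ge\mu k/2-C_2N_k-o(k)$$

for some $C_2>0$. Eq. 10 and the martingale LLN for $\mathbb 1_{\{a_j\ge2\}}$ give $\ln f_k\ge c_2N_k-o(k)$ for some $c_2>0$. Since $\ln y_k\le O(\ln k)$ by item 2,

$$\ln x_k=\ln f_k-\ln y_k\ge c_2N_k-o(k).$$

Eliminating $N_k$ yields $(c_2+C_2)\ln x_k\ge c_2\mu k/2-o(k)$. □

*Proof of Theorem 4, items 2 and 4.* By Proposition 3, $\ln\ln x_k\sim\ln k$. In case (E), Lemma 2, Eq. 17 and the estimate of $M_k$ give $\ln\ln T_k\sim\kappa^{-1}\ln k$. This proves item 2.

In case (P), Eq. 17 gives $1/p(M_k)=k^{\alpha/\kappa+o(1)}$. For $0<\theta<\kappa<\alpha$ and $\varepsilon>0$, it also gives

$$\sum_{j<k}\frac1{p(y_j)}\le C\sum_{j<k}(1+y_j)^{\alpha+\varepsilon}\le C\Big(\sum_{j<k}(1+y_j)^\theta\Big)^{(\alpha+\varepsilon)/\theta}.$$

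By Proposition 3, the left side is at most $k^{\alpha/\kappa+o(1)}$. Apply Eq. 8 with $k=2^i$ and $\varepsilon=i^{-2}$, together with the Borel–Cantelli lemma. This shows that $\ln T_k\sim(\alpha/\kappa)\ln k$ along powers of two, and hence along all integers by monotonicity. Item 4 follows. □

## 4 Discussion and conclusion

We have extended the analysis of the model **pss** to noise without a lower bound. The premature convergence found in [7] then never occurs. If the lower tail has a rate $\lambda$, the algorithm tends to the optimum or to infinity according to the sign of $\mu(\lambda)$, and the critical rate is of order $d$ for every step-size. Neither motion is linear.

The proofs explain why the two models separate. Once the stored fitness is negative, an offspring in the model **pf** is more likely to be accepted when it is far from the optimum, because distance amplifies its negative noise. In the model **pss**, all offspring of a parent share the same noise level, so by Eq. 7 selection still favors those close to the optimum. The rate $\lambda$ measures the strength of this preference, which has to overcome the outward bias $\mu(0)$ of the mutation.

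The sublinear regimes begin at the first negative evaluation. Unless $F_0<0$, the waiting time for it is geometric with parameter $P(R+\xi<0)$, and it is extremely long when the Gaussian noise and the step-size are both small. Our results therefore do not contradict the local progress rates of [2], where the dimension tends to infinity first.

The quadratic sphere of [2], with fitness $\|\tilde X_n\|^2+\|X_n\|^2\xi_n$, is covered by the same proofs. The variable $R^2$ has the two properties stated after Eq. 3, with $d/2$ in place of $d$. Theorems 1, 3 and 4 and items 1–3 of Theorem 2 use nothing else about the law of $R$. They therefore hold with $\|X_n\|$, $R$ and $d$ replaced by $\|X_n\|^2$, $R^2$ and $d/2$.

Some cases remain open. We have not determined the speeds on the boundary $\mu=1/\alpha$, nor the behavior at $\mu(\lambda)=0$ without log-concavity. For laws that have no tail rate, Theorem 1 still applies, but Proposition 2 shows that a convergence criterion would need more than an upper bound on the tail.
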